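# Online Load Balancing against a Changing Benchmark: Optimal Regret via Lagrangian Prices and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online load balancing with the makespan objective. An algorithm splits one job per round among $K$ machines before seeing their adversarial loads, and pays the largest accumulated load after $T$ rounds. The best known regret bound is $O(\sqrt{T\log K})$, against a fixed split and with full feedback. We find the optimal regret, up to logarithmic factors, against a stronger benchmark which cuts time into $S$ intervals and uses the best split on each. The answer is $\widetilde\Theta\big((ST/K)^{1/3}+S\big)$ for $1\le S\le T/K$. One algorithm attains it for all $S$ at once, even under bandit feedback. The algorithm adapts the Lagrangian, regression-based approach that Slivkins, Zhou, Sankararaman and Foster developed for constrained contextual bandits.

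## 1 Introduction

**Our scope.** We consider *online load balancing*, the main example of online learning with global costs (Even-Dar et al., 2009). In each round, an algorithm distributes a job over $K$ machines. Each machine then accumulates its share of the job, multiplied by its current load. The loads are arbitrary and not known in advance. The algorithm's cost is the *makespan*: the largest amount accumulated by any machine after $T$ rounds. This cost is not a sum over rounds, so standard regret bounds do not apply directly.

Prior work achieves regret $O(\sqrt{T\log K})$ against the best fixed split, when all loads are revealed after each round. To our knowledge, three questions have remained open:

- What is the optimal regret?
- Can one compete with a split that changes over time, and at what rate?
- Is vanishing regret possible when each job goes to one machine and only that machine's load is revealed?

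We address them together. Our benchmark partitions the rounds into at most $S$ intervals, in hindsight, and uses the best fixed split on each. This is the *pacing benchmark* of Slivkins et al. (2024), adapted to arbitrary sequences. The case $S=1$ is the classical benchmark.

**Our contributions.** We prove that the minimax regret is
$$\widetilde\Theta\big((ST/K)^{1/3}+S\big),\qquad 1\le S\le T/K,$$
under full feedback and under bandit feedback. Our algorithm does not know $S$.

The dependence on $S$ is unusual. In most tracking problems, the optimal regret is about $S$ times the static regret at horizon $T/S$. Here that would be $S^{2/3}(T/K)^{1/3}$, which is polynomially too large.

We take the architecture from Slivkins et al. (2024). A dual algorithm moves first and announces Lagrange multipliers, which we call *prices*. The primal side reacts by an explicit formula, using the forecast of an online regression oracle. The two parts are analyzed separately, through their realized regrets. In our setting the constraints are the machines, and the oracle forecasts the ideal split.

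Four further ingredients are needed.

1. **A primal response with a surplus.** It outperforms the benchmark, in Lagrangian cost, by a term quadratic in the distance between the prices and the benchmark's split.
2. **An oracle** with regret $O(\log(KT))$ on every interval, with no realizability assumption.
3. **A dual algorithm** whose regret is covered by the surplus, up to $\widetilde O((ST/K)^{1/3}+S)$. This is the main technical step.
4. **A matching lower bound.**

**Special cases.** For $S=1$, the known bound improves from $O(\sqrt{T\log K})$ to $\widetilde O((T/K)^{1/3})$. With as many as $\sqrt{T/K}$ intervals, our regret is still $\widetilde O(\sqrt{T/K})$. Bandit feedback and not knowing $S$ cost at most logarithmic factors. In adversarial multi-armed bandits, by contrast, the classical guarantee degrades from $\widetilde O(\sqrt{SKT})$ to $\widetilde O(S\sqrt{KT})$ when $S$ is unknown (Auer et al., 2002).

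### 1.1 Additional background and related work

**Global costs.** Even-Dar et al. (2009) introduced the problem, related it to approachability (Blackwell, 1956), and obtained makespan regret $O(\sqrt T\log K)$. Rakhlin et al. (2011) proved $O(\sqrt{T\log K})$ non-constructively. Liu et al. (2021) and Kwon (2021) gave algorithms with this rate. The former also split the task into two online linear problems. All these results concern $S=1$ and full feedback.

For i.i.d. loads, Even-Dar et al. (2010) achieve polylogarithmic regret. As we recall it, that paper also has an anytime bound of order $T^{1/3}$ for the i.i.d. model.

**Vector costs and constraints.** When an action may load many coordinates, vanishing regret against the best fixed distribution is impossible. Kesselheim and Singla (2020) and Kesselheim et al. (2023) give competitive ratios for that model, including under bandit feedback. Azar et al. (2014) and Mannor et al. (2014) obtain $T^{3/4}$ rates against other benchmarks. Similar obstacles arise for adversarial constraints (Mannor et al., 2009; Immorlica et al., 2022).

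Slivkins et al. (2024) combine the Lagrangian game of Immorlica et al. (2022) with the regression technique of Foster and Rakhlin (2020). They obtain pacing regret of order $\sqrt{ST}$ for constrained contextual bandits, assuming a piecewise-stochastic environment and Slater's condition. They do not consider load balancing.

**Tools from online learning.** Tracking goes back to Herbster and Warmuth (1998). Our oracle starts a new follow-the-leader expert (Kalai and Vempala, 2005) in each round, as in Hazan and Seshadhri (2009), and combines them as specialists (Freund et al., 1997). We also borrow surrogate losses with reduced curvature (e.g., van Erven and Koolen, 2016) and downward-biased loss estimates (Kocák et al., 2014). Our dual algorithm perturbs Hedge (Freund and Schapire, 1997) and is normalized implicitly, as in Audibert and Bubeck (2009).

### 1.2 Organization

Section 2 defines the problem. Section 3 presents the framework and the main theorems, and Section 4 analyzes the framework. Sections 5 and 6 construct the oracle and the dual algorithm. Section 7 proves the lower bound.

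## 2 Model and preliminaries

**Online load balancing.** There are $K\ge2$ machines and $T\ge2$ rounds, and both numbers are known. Let $\Delta$ be the set of distributions over machines. Load vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance. In round $t$, the algorithm picks $\alpha_t\in\Delta$ and incurs a vector $d_t$. We treat two models.

- *Full feedback:* $d_{t,i}=\alpha_{t,i}\ell_{t,i}$ for all $i$, and $\ell_t$ is observed.
- *Bandit feedback:* a machine $i_t\sim\alpha_t$ is drawn, $d_{t,i}=\ell_{t,i}\mathbf 1\{i=i_t\}$, and only $\ell_{t,i_t}$ is observed.

In both models, $\|d_t\|_1\le1$ and $\mathbb E[d_{t,i}\mid\text{past}]=\alpha_{t,i}\ell_{t,i}$. Our algorithm uses only $d_t$. Its makespan is $\mathrm{MS}=\max_i\sum_t d_{t,i}$.

**Lagrangian relaxation.** Given total loads $L\in\mathbb R^K_+$, the best fixed split has makespan $F(L)=\min_{\alpha\in\Delta}\max_i\alpha_iL_i$. This is a linear program with Lagrangian $\sum_i\lambda_i\alpha_iL_i$, where $\lambda\in\Delta$. For positive $L$, the optimal split and the optimal prices are both proportional to $1/L_i$. By Cauchy–Schwarz,
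$$F(L)=\Big(\sum_i 1/L_i\Big)^{-1}=\min_{u\in\Delta}\sum_iu_i^2L_i. \tag{2.1}$$
If some $L_i=0$, all three expressions are zero.

**The benchmark.** Let $\mathrm{OPT}_S$ be the minimum of $\sum_jF\big(\sum_{t\in I_j}\ell_t\big)$ over partitions of $[T]$ into at most $S$ intervals $I_j$. Call a sequence $\mathbf u=(u_1,\dots,u_T)$ in $\Delta$ an *$S$-piece sequence* if it is constant on each interval of such a partition. By (2.1),
$$\mathrm{OPT}_S=\min_{S\text{-piece }\mathbf u}\mathrm{cost}(\mathbf u),\qquad \mathrm{cost}(\mathbf u):=\sum_{t,i}u_{t,i}^2\,\ell_{t,i}. \tag{2.2}$$
The *pacing regret* is $\mathbb E[\mathrm{MS}]-\mathrm{OPT}_S$.

**Remark 2.1.** We have $\mathrm{OPT}_S\le\mathrm{OPT}_1\le T/K$, and the first gap can be linear. If the loads are $(1,0)$ for the first half of the rounds and $(0,1)$ afterwards, then $\mathrm{OPT}_1=T/4$ and $\mathrm{OPT}_2=0$.

**Remark 2.2.** The benchmark balances each interval separately. No algorithm can compete with a benchmark that also plans across intervals. To see this, let $K=2$, $T=2m$, and let the first $m$ load vectors be $(1,1)$. By symmetry, assume that machine 1 gets an expected average share $p\ge1/2$ in these rounds. Let the remaining load vectors be $(1/2,1)$.

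Weighting the machines by $(2/3,1/3)$ gives $\mathbb E[\mathrm{MS}]\ge m(p+2)/3\ge5m/6$. This is exactly the cost of balancing each half separately. However, giving machine 1 the share $1/4$ and then the share $1$ yields makespan $3m/4$.

## 3 Lagrangian framework for load balancing

The framework has two components: a dual algorithm and a regression oracle. Each outputs a distribution with positive entries. We write $[x]_+=\max\{x,0\}$.

> **Algorithm 1 (LagrangeLB).** In each round $t$:
> 1. The dual algorithm outputs prices $\lambda_t\in\Delta$.
> 2. The oracle outputs a forecast $w_t\in\Delta$.
> 3. Play $\alpha_{t,i}\propto[2w_{t,i}-\lambda_{t,i}]_+$ and observe $d_t$.
> 4. Pass $d_t$ to the dual algorithm. Pass $a_t$ to the oracle, where $a_{t,i}=\tfrac12d_{t,i}\big(1+\lambda_{t,i}^2/w_{t,i}^2\big)$.

Since $\sum_i(2w_{t,i}-\lambda_{t,i})=1$, the normalizer in Step 3 is at least 1. Also, $d_{t,i}>0$ implies $\lambda_{t,i}<2w_{t,i}$. Therefore
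$$\alpha_{t,i}\le[2w_{t,i}-\lambda_{t,i}]_+\qquad\text{and}\qquad \tfrac12d_{t,i}\le a_{t,i}\le\tfrac52d_{t,i}. \tag{3.1}$$

**Dual regret and oracle regret.** Let $N=\sum_t\lambda_t\cdot d_t$ be the total Lagrangian cost. For a sequence $\mathbf u$ in $\Delta$, define
$$\begin{aligned}
\mathrm{Reg}_{\rm Dual}&=\mathrm{MS}-N,\\
\mathrm{Reg}_{\rm Est}(\mathbf u)&=\sum_{t,i}a_{t,i}\big(w_{t,i}-u_{t,i}^{3/2}w_{t,i}^{-1/2}\big),\\
G(\mathbf u)&=\sum_{t,i}d_{t,i}\big(\sqrt{\lambda_{t,i}}-\sqrt{u_{t,i}}\big)^2 .
\end{aligned}$$
We call $G(\mathbf u)$ the *surplus*.

**Our guarantees.**

**Theorem 3.1.** *Run LagrangeLB with the oracle of Section 5 and the dual algorithm of Section 6. In either feedback model, for every load sequence and every $S\ge1$,*
$$\mathbb E[\mathrm{MS}]-\mathrm{OPT}_S\le O\Big((S\cdot\mathrm{OPT}_S)^{1/3}\log^{4/3}(KT)+S\log^2(KT)\Big).$$
*In particular, the pacing regret is $\widetilde O((ST/K)^{1/3}+S)$.*

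**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $1\le S\le T/K$. For every algorithm in either feedback model, even one that knows $S$, some load sequence gives*
$$\mathbb E[\mathrm{MS}]-\mathrm{OPT}_S\ge c\big((ST/K)^{1/3}+S\big).$$

**Remark 3.3.** Under full feedback our algorithm is deterministic, so Theorem 3.1 also holds for adaptively chosen loads. In both models, round $t$ takes $O(Kt)$ operations on real numbers and the solution of one monotone scalar equation. We have not tried to optimize the constants.

## 4 Analysis of LagrangeLB

The following statement holds for any dual algorithm and any oracle.

**Theorem 4.1.** *For every fixed sequence $\mathbf u$ in $\Delta$,*
$$\mathbb E\big[N+\tfrac18G(\mathbf u)\big]\le\mathrm{cost}(\mathbf u)+\tfrac43\,\mathbb E[\mathrm{Reg}_{\rm Est}(\mathbf u)]. \tag{4.1}$$
*Consequently,*
$$\mathbb E[\mathrm{MS}]-\mathrm{cost}(\mathbf u)\le\mathbb E\big[\mathrm{Reg}_{\rm Dual}-\tfrac18G(\mathbf u)\big]+\tfrac43\,\mathbb E[\mathrm{Reg}_{\rm Est}(\mathbf u)]. \tag{4.2}$$

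### 4.1 Proof of Theorem 4.1

Fix a round and a machine, and drop both indices.

**Step 1 (the labels underestimate the loads).** Put $m=\lambda/w$. We have $2-(2-m)(1+m^2)=m(1-m)^2\ge0$. So (3.1) gives
$$\mathbb E[a/w\mid\text{past}]\le\tfrac12[2-m]_+(1+m^2)\,\ell\le\ell. \tag{4.3}$$

**Step 2 (prices versus the forecast).** By the definition of $a$,
$$aw=d\lambda+\frac{d(\lambda-w)^2}{2w}\ge d\lambda+\tfrac d2(\sqrt\lambda-\sqrt w)^2 .$$

**Step 3 (the forecast versus the benchmark).** For $x\ge0$,
$$x^2-1-\tfrac43(x^{3/2}-1)=(\sqrt x-1)^2\big(x+\tfrac23\sqrt x+\tfrac13\big)\ge\tfrac13(\sqrt x-1)^2.$$
Take $x=u/w$, multiply by $aw$, and use $a\ge d/2$:
$$\frac{au^2}{w}+\tfrac43a\big(w-u^{3/2}w^{-1/2}\big)\ge aw+\tfrac d6(\sqrt w-\sqrt u)^2 .$$
By Step 2 and the inequality $y^2/2+z^2/6\ge(y+z)^2/8$, the right side is at least $d\lambda+\frac d8(\sqrt\lambda-\sqrt u)^2$. Summing over rounds and machines and applying (4.3) gives (4.1). Since $\mathrm{MS}=N+\mathrm{Reg}_{\rm Dual}$, (4.2) follows. ∎

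### 4.2 Proof of Theorem 3.1

Let $\mathbf u$ attain the minimum in (2.2), and let $\Lambda=\Theta(\log(KT))$ be the parameter from Section 6. Theorem 5.1 gives $\mathrm{Reg}_{\rm Est}(\mathbf u)\le O(S\Lambda)$. Hence $\mathbb E[N]\le\mathrm{OPT}_S+O(S\Lambda)$ by (4.1). Theorem 6.1 and Jensen's inequality then give
$$\mathbb E\big[\mathrm{Reg}_{\rm Dual}-\tfrac18G(\mathbf u)\big]\le O\Big(\Lambda^{4/3}S^{1/3}\big(\mathrm{OPT}_S+S\Lambda+\Lambda^2\big)^{1/3}\Big).$$
This is $O\big(\Lambda^{4/3}(S\cdot\mathrm{OPT}_S)^{1/3}+S\Lambda^2\big)$. Substitute both bounds into (4.2). ∎

## 5 The regression oracle

The oracle faces the following problem. It outputs $w_t$ and then receives a vector $a_t\ge0$ with $\|a_t\|_1\le5/2$, which may depend on $w_t$. The loss of a forecast $u$ is $\sum_ia_{t,i}u_i^{3/2}w_{t,i}^{-1/2}$. We use exponent $3/2$ rather than the exponent 2 of (2.1). The unused curvature produced part of the surplus in Step 3 above.

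### 5.1 The algorithm

For a positive vector $L$, define
$$\Gamma(L)=\min_{v\in\Delta}\sum_iv_i^{3/2}L_i=\Big(\sum_iL_i^{-2}\Big)^{-1/2}.$$
The minimizer is $v_i=\Gamma(L)^2/L_i^2$.

> **Algorithm 2 (oracle).** In each round $t$:
> 1. Create expert $e=t$ with $L^e=(1,\dots,1)$ and $Z^e=0$.
> 2. Each expert $e\le t$ proposes the minimizer $v^e$ for $L^e$. Output $w_t=\sum_ep^ev^e$, where $p^e\propto\exp(Z^e/25)$.
> 3. Receive $a_t$. For each expert $e$, let
> $$\delta^e_i=a_{t,i}\min\{w_{t,i}^{-1/2},\,2(v^e_i)^{-1/2}\},\qquad b^e_t=\sum_i(v^e_i)^{3/2}\delta^e_i .$$
> Add $\delta^e$ to $L^e$, and add $a_t\cdot w_t-b^e_t$ to $Z^e$.

**Theorem 5.1.** *For every interval $I\subseteq[T]$ and every $u\in\Delta$,*
$$\sum_{t\in I}\sum_ia_{t,i}\big(w_{t,i}-u_i^{3/2}w_{t,i}^{-1/2}\big)\le U:=25\ln T+15\ln(6KT)+1 .$$
*Hence $\mathrm{Reg}_{\rm Est}(\mathbf u)\le SU$ for every $S$-piece sequence $\mathbf u$.*

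### 5.2 Proof of Theorem 5.1

**Step 1 (one expert).** Consider the expert $e$ created in the first round of $I$. Fix a round, drop $e$ and $t$, and let primes denote updated values. Put $q_i=L_i/L_i'\in(0,1]$.

We have $v_i^{3/2}\delta_i\le2a_iv_i\le5v_i$, so $\Gamma\le\Gamma'\le\Gamma+b\le\Gamma+5$. Moreover, $\sqrt{v_i'}=\Gamma'/L_i'\ge q_i\sqrt{v_i}$. Hence
$$\Gamma'=\sum_i(v_i')^{3/2}(L_i+\delta_i)\ge\Gamma+\sum_iq_i^3v_i^{3/2}\delta_i .$$
Using $1-q^3\le\frac32(1-q^2)$ for $q\in[0,1]$, we obtain
$$b-(\Gamma'-\Gamma)\le\tfrac{15}2\sum_iv_i(1-q_i^2)=\tfrac{15}2\big(1-(\Gamma/\Gamma')^2\big)\le15\ln(\Gamma'/\Gamma).$$

The initial value of $\Gamma$ is $K^{-1/2}$. Its value at the end of $I$ is at most $1+5T$, and also at most $\sum_iu_i^{3/2}L_i$. Summing over $I$,
$$\sum_{t\in I}b^e_t\le1+\sum_{t\in I}\sum_ia_{t,i}u_i^{3/2}w_{t,i}^{-1/2}+15\ln(6KT). \tag{5.1}$$

**Step 2 (aggregation).** Fix a round. Let $x^e_i=v^e_i/w_i$ and $\varphi(x)=\min\{x^{3/2},2x\}$. The increment of $Z^e$ is
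$$z^e=\sum_ia_iw_i\big(1-\varphi(x^e_i)\big).$$
Let $\psi(x)=\varphi(x)-1-\frac32(x-1)$. It equals $(\sqrt x-1)^2(\sqrt x+\frac12)$ for $x\le4$, and $(x+1)/2$ for $x\ge4$. We claim that
$$\min\{1,1/x\}\,(\varphi(x)-1)^2\le9\,\psi(x).$$
Indeed, write $s=\sqrt x$ and divide the left side by $\psi(x)$. The ratio is:

- $(s^2+s+1)^2/(s+\frac12)\le6$ for $x\le1$;
- $(s+1+1/s)^2/(s+\frac12)\le9$ for $1\le x\le4$;
- $2(2x-1)^2/(x^2+x)\le8$ for $x\ge4$.

Since $w_i\le\min\{1,1/x^e_i\}$ and $\|a\|_1\le5/2$, Cauchy–Schwarz gives
$$(z^e)^2\le\tfrac52\sum_ia_iw_i^2\big(\varphi(x_i^e)-1\big)^2\le25\sum_ia_iw_i\,\psi(x^e_i).$$
Since $\sum_ep^ex^e_i=1$ for each $i$, we also have $\sum_ep^ez^e=-\sum_ep^e\sum_ia_iw_i\psi(x^e_i)$.

Now $z^e\le5/2$, and $\exp(y)\le1+y+y^2$ for $y\le1$. It follows that $\sum_ep^e\exp(z^e/25)\le1$. So $\sum_e\exp(Z^e/25)$ grows only when an expert is created, and then by 1. Therefore $Z^e\le25\ln T$ at all times. Adding this to (5.1) proves the theorem. ∎

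## 6 The dual algorithm

Dual regret of order $\sqrt N$ is unavoidable on general sequences. However, (4.2) only requires us to bound the dual regret minus the surplus. Throughout, set
$$\Lambda=4\cdot10^5\log_2(8KT).$$

**Theorem 6.1.** *There is a deterministic dual algorithm with the following property. For all vectors $d_1,\dots,d_T\ge0$ with $\|d_t\|_1\le1$, every $S$, and every $S$-piece sequence $\mathbf u$,*
$$\mathrm{Reg}_{\rm Dual}\le\tfrac18G(\mathbf u)+O\Big(\Lambda^{4/3}S^{1/3}(N+\Lambda^2)^{1/3}\Big).$$

The idea is as follows, ignoring logarithms. Hedge with learning rate $1/R$ pays $R$ once. It also pays about $1/R$ per unit of Lagrangian cost, because its prices react to every fluctuation. The surplus covers the second charge unless the prices stay near $u_t$.

We therefore flatten each machine's price curve around its recent average price, over a range of $r$ units of load. This reduces the uncovered charge to $1/r^2$. The curve rejoins that of Hedge immediately outside this range, so moving the flat part costs only $r^2/R$. The total is $R+N/r^2+Sr^2/R$, and its minimum is of order $(SN)^{1/3}$.

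### 6.1 The algorithm with fixed parameters

Fix $R\ge\Lambda$ and $1\le r\le R/2$. Put $\sigma=\Lambda/r$ and $\rho=r^2/R$. Let $\beta$ be the odd function given by
$$\beta(s)=\Big[\frac{rs}{\sigma+s}-\frac{Rs}2\Big]_+\qquad(s\ge0).$$
Then $|\beta|\le r$, and $\beta(s)=0$ for $|s|\ge2r/R$.

For a *center* $\nu>0$, let $x_\nu(y)=Ry+\beta(y-\ln\nu)$. Let $x_0(y)=Ry$. For $\nu>0$ and almost every $y$,
$$x_\nu'(y)\ge\frac R2+\frac{\Lambda}{(\sigma+|y-\ln\nu|)^2}. \tag{6.1}$$
This is an equality where $\beta\ne0$. Elsewhere $x_\nu'=R$. The expression in brackets is concave and vanishes at 0, so its derivative $\Lambda/(\sigma+s)^2-R/2$ is nonpositive at any $s>0$ where the expression is nonpositive. This gives (6.1) in the remaining case.

Let $y_\nu$ be the inverse of $x_\nu$. Define the *price curve* $P_\nu(x)=\exp(y_\nu(x))$ and the *excess rate*
$$\chi(\lambda,\nu)=\min\big\{\lambda/R,\ (\sqrt\lambda-\sqrt\nu)^2/\Lambda\big\}.$$

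> **Algorithm 3 (dual algorithm with parameters $R,r$).** Each machine $i$ has a total $X_i$ and a center $\nu_i$, both initially 0. Each machine divides time into its own *stages*. In each round $t$:
> 1. Output $\lambda_{t,i}=P_{\nu_i}(X_i-H)$, where $H$ is the unique number making these sum to 1.
> 2. Receive $d_t$ and add it to $X$.
> 3. For each machine $i$, compute the following sums over its current stage:
> $$W=\sum_\tau d_{\tau,i},\qquad M=\sum_\tau d_{\tau,i}\lambda_{\tau,i},\qquad Q=\sum_\tau d_{\tau,i}\,\chi(\lambda_{\tau,i},\nu_i).$$
> If $W>0$ and $Q\ge\rho M/W$, the stage is *complete*. Set $\nu_i=M/W$ and start a new stage.

Let $Q_{\rm tot}$ be the sum of $Q$ over all stages of all machines, including incomplete stages. The next two lemmas apply to any run of at most $T$ rounds, with all quantities restricted to that run.

**Lemma 6.2.** $\mathrm{Reg}_{\rm Dual}\le R\ln K+12\Lambda N/r^2+106\,Q_{\rm tot}$.

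**Lemma 6.3.** *For every $S$-piece sequence $\mathbf u$, we have* $Q_{\rm tot}\le G(\mathbf u)/900+\Lambda\rho S$.

### 6.2 Proof of Lemma 6.2

Let $\Phi_\nu(x)=\int_{-\infty}^xP_\nu$, so that $\Phi_0(x)=R\exp(x/R)$.

**Step 1 (moving a center is cheap).** Let $\nu>0$. The curves $P_\nu$ and $P_0$ agree unless $|x-R\ln\nu|\le2r$. On this interval, both $y_\nu(x)$ and $x/R$ are at most $\ln\nu+1$, and they differ by at most $r/R$. So the curves differ by at most $e\nu r/R$ there. Integrating,
$$|\Phi_\nu(x)-\Phi_0(x)|\le11\rho\nu\qquad\text{for all }x. \tag{6.2}$$

**Step 2 (prices are stable).** We claim that, with $\lambda=P_\nu(x)$,
$$P_\nu(x+1)-\lambda\le84\,\chi(\lambda,\nu)+12\Lambda\lambda/r^2. \tag{6.3}$$
Let $h=y_\nu(x+1)-y_\nu(x)$. Then $h\le2/R\le1$, so the left side is at most $2\lambda h$. This settles the case $\chi=\lambda/R$, which includes $\nu=0$.

Otherwise, put $s=\ln(\lambda/\nu)$ and note that
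$$\Lambda\chi=\lambda(1-e^{-s/2})^2\ge\lambda\min\{1,s^2\}/7.$$
If $|s|>1$, then $\lambda h\le2\lambda/\Lambda\le14\chi$. If $|s|\le1$, integrating (6.1) gives
$$\Lambda h\le(\sigma+|s|+h)^2\le3(\sigma^2+s^2+h).$$
Hence $h\le6(\sigma^2+s^2)/\Lambda$, and so $\lambda h\le6\Lambda\lambda/r^2+42\chi$. This proves (6.3).

**Step 3 (the potential).** Define
$$\Psi=\min_{H}\Big\{H+\sum_i\Phi_{\nu_i}(X_i-H)\Big\}.$$
The minimizer is the value $H$ used by the algorithm. Initially $\Psi=R\ln K+R$. By (6.2), at the end of the run
$$\Psi\ge R\ln\sum_i\exp(X_i/R)+R-11\rho\sum_i\nu_i\ \ge\ \max_iX_i+R-11\rho\sum_i\nu_i .$$

To bound the increase of $\Psi$ in one round, keep $H$ fixed. Adding $d_t$ contributes at most $\sum_id_{t,i}P_{\nu_i}(X_i-H+1)$. By (6.3), these contributions total at most $N+84Q_{\rm tot}+12\Lambda N/r^2$. Replacing a center $\nu$ by $\nu'$ contributes at most $11\rho(\nu+\nu')$, by (6.2).

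Thus each nonzero center $\nu$ is charged $11\rho\nu$ twice: when it is set, and when it is replaced or the run ends. The stage that produced it has $Q\ge\rho\nu$. So these charges total at most $22Q_{\rm tot}$. ∎

### 6.3 Proof of Lemma 6.3

Fix a machine and drop its index. For a given stage, let $g=\sum_td_t(\sqrt{\lambda_t}-\sqrt{u_t})^2$ and $\bar u=\max_tu_t$, both taken over the rounds of that stage.

**Step 1 (the cost of one stage).** In each round, $\lambda_t\le2(\sqrt{\lambda_t}-\sqrt{u_t})^2+2\bar u$. Let primes denote sums that omit the last round of the stage. The stage was not complete before that round. So either $W'=Q'=0$, or
$$Q'\le\min\{1/R,\ \rho/W'\}\cdot M'\le2g'/R+2\rho\bar u.$$
The last round adds at most $2(g-g')/R+2\bar u/R$, and $1/R\le\rho$. Therefore
$$Q\le2g/R+4\rho\bar u. \tag{6.4}$$

**Step 2 (the number of stages).** Fix one piece of $\mathbf u$, on which this machine's coordinate equals $u>0$. Consider the complete stages contained in this piece. Call such a stage *light* if $g<\Lambda\rho u/100$, and *heavy* otherwise.

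A complete stage satisfies $\rho M/W\le Q\le M/R$. Hence $W\ge\rho R\ge\max\{1,\rho\Lambda\}$.

Consider a light stage with center $\nu$, which produces the next center $\nu'=M/W$. By the triangle inequality in the Euclidean norm with weights $d_t/W$,
$$(\sqrt{\nu'}-\sqrt u)^2\le\frac gW<\frac{\Lambda\rho u}{100\,W}\le\frac u{100}. \tag{6.5}$$
So $\nu'\ge0.81u$. Since the stage is complete,
$$0.81\Lambda\rho u\le\Lambda Q\le\sum_td_t(\sqrt{\lambda_t}-\sqrt\nu)^2\le2g+2W(\sqrt\nu-\sqrt u)^2 .$$
It follows that $W(\sqrt\nu-\sqrt u)^2\ge0.39\Lambda\rho u$.

Suppose the preceding stage was also light, with total load $W_{\rm prev}$. Applying (6.5) to it gives $W\ge39\,W_{\rm prev}$. Since $1\le W\le T$, at most $J-2$ light stages can occur in a row, where $J=\log_2(8T)$.

Let $g_{\rm piece}$ be this machine's surplus on the piece. The number of heavy stages is $k\le100\,g_{\rm piece}/(\Lambda\rho u)$. At most two other stages meet the piece, namely the first and the last. So the number of stages meeting it is at most $2+k+(k+1)(J-2)\le J(k+1)$.

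**Step 3 (summation).** Charge each stage's $\bar u$ to a piece on which it is attained. A piece with value $u>0$ receives at most
$$J(k+1)u\le100J\,g_{\rm piece}/(\Lambda\rho)+Ju,$$
and a piece with value 0 receives nothing. Over all machines and pieces, the values $u$ sum to at most $S$. Summing (6.4) and using $R\ge\Lambda$,
$$Q_{\rm tot}\le\frac{402J}{\Lambda}\,G(\mathbf u)+4J\rho S\le\frac{G(\mathbf u)}{900}+\Lambda\rho S.\qquad∎$$

### 6.4 Proof of Theorem 6.1

We tune the parameters by restarting Algorithm 3. Over consecutive runs, dual regret is subadditive and the surplus is additive.

**Step 1 (unknown $S$).** First suppose we are given $n\ge\Lambda^2$ with $N\le n$. In epoch $k=0,1,\dots$, run a fresh copy of Algorithm 3 with
$$R_k=2^k(4\Lambda n)^{1/3},\qquad r_k^2=\Lambda n/R_k.$$
Write $Q_k$ for its $Q_{\rm tot}$. End the epoch as soon as $Q_k>\Lambda R_k$.

These parameters are admissible. The conditions $R_k\ge\Lambda$ and $r_k\le R_k/2$ are immediate, as is $r_0\ge1$. Since $Q_k\le n/R_k$, an epoch can end only if $R_k\le\sqrt n$. So $r_k\ge1$ in every epoch that is reached.

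By Lemma 6.2, epoch $k$ has dual regret at most $\Lambda R_k+106Q_k$. If it ends, then $\Lambda R_{k+1}\le2Q_k$. Hence
$$\mathrm{Reg}_{\rm Dual}\le\Lambda R_0+108\sum_kQ_k.$$
One round adds at most 1 to $Q_k$, so $Q_k\le2\Lambda R_k$. Let $G_k$ be the surplus in epoch $k$. Together with Lemma 6.3, we get
$$Q_k\le G_k/900+\min\{2\Lambda R_k,\ \Lambda^2Sn/R_k^2\}.$$
The minima decay geometrically on both sides of $R_k\approx(\Lambda Sn)^{1/3}$. Since $108/900<1/8$,
$$\mathrm{Reg}_{\rm Dual}\le\tfrac18G(\mathbf u)+O\big(\Lambda^{4/3}(Sn)^{1/3}\big). \tag{6.6}$$

**Step 2 (unknown $N$).** Run Step 1 in blocks, with $n=\Lambda^2,8\Lambda^2,64\Lambda^2,\dots$. End a block once its Lagrangian cost exceeds $n-1$. A round adds at most 1 to this cost, so (6.6) applies to each block. The last block has $n\le8(N+\Lambda^2)$. Summing the geometric series proves the theorem. ∎

## 7 Lower bound: proof of Theorem 3.2

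It suffices to treat deterministic algorithms with full feedback. Indeed, given any algorithm in either model, replace $\alpha_t$ by its expectation, which is a function of $\ell_1,\dots,\ell_{t-1}$. By convexity, this does not increase the expected makespan on any fixed sequence. Against a deterministic algorithm we may generate the loads adaptively and at random, and then fix a worst realization.

Put $n=T/K$ and $\varepsilon=1/(K-1)$. We use two types of rounds:

- in an *A-round*, $\ell_t=(1,0,\dots,0)$;
- in a *B-round*, $\ell_t=(0,1,\dots,1)$.

To *stop* means to use zero loads in all remaining rounds. Let $p_t=\alpha_{t,1}$. Let $X_1$ be the total on machine 1, and let $\bar X$ be the average total on the other machines. An A-round adds $p_t$ to $X_1$, and a B-round adds $\varepsilon(1-p_t)$ to $\bar X$. Clearly $\mathrm{MS}\ge\max\{X_1,\bar X\}$.

**Step 1 (regret at least $S/8$).** Play an A-round if $p_t\ge1/2$, and a B-round otherwise.

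For $S\ge2$, stop after $\lfloor S/2\rfloor$ A-rounds. There are at most $S$ runs of rounds of equal type, so $\mathrm{OPT}_S=0$. If we stop, then $X_1\ge S/6$. Otherwise there are at least $T/2$ B-rounds, and $\bar X\ge n/4\ge S/4$.

For $S=1$, stop after the first A-round or after $\lceil(K-1)/4\rceil$ rounds, whichever comes first. If there is an A-round, then $X_1\ge1/2$ and $\mathrm{OPT}_1\le1/4$. Otherwise $\bar X\ge1/8$ and $\mathrm{OPT}_1=0$.

**Step 2 (a second adversary).** Put
$$r=(n/\sqrt S)^{1/3}\ge1,\qquad R=r\sqrt S=(Sn)^{1/3},\qquad\kappa=500r^2.$$
Let $D=X_1-\bar X$. The adversary proceeds in pieces. Let $D_j$ be the value of $D$ at the start of piece $j$. During this piece, set
$$\theta=\tfrac12+\frac{D_j}{4R},\qquad Z=D-D_j,\qquad\theta'=\theta+Z/\kappa.$$
Each round is an A-round with probability
$$\pi=\frac{\varepsilon(1-\theta')}{\theta'+\varepsilon(1-\theta')},$$
and a B-round otherwise. The piece ends once $|Z|\ge r$.

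The adversary stops when $S$ pieces have ended, when a piece ends with $|D|>R$, or at time $T$. Let $\tau$ be the number of rounds played, and let $Z_j$ be the last value of $Z$ in piece $j$. In every round played, $\theta\in[\frac14,\frac34]$ and $\theta'\in[\frac15,\frac45]$. Also, $|Z_j|\le2r$ and $|D|\le3R$ throughout.

**Step 3 (decomposing the regret).** On each piece, compare with the split $u=(\theta,\varepsilon(1-\theta),\dots,\varepsilon(1-\theta))$. Its cost in (2.2) is $\theta^2$ per A-round and $\varepsilon(1-\theta)^2$ per B-round. Define
$$(\xi,\zeta)=\begin{cases}(\theta,\ 1)&\text{in an A-round},\\(-\varepsilon(1-\theta),\ \varepsilon)&\text{in a B-round}.\end{cases}$$
Write $\delta$ for one-round increments. Checking both types of rounds gives
$$\delta D=\xi+(p-\theta)\zeta,\qquad \theta\,\delta X_1+(1-\theta)\,\delta\bar X-\delta\,\mathrm{cost}=(p-\theta)\xi .$$
Let $Y=\sum_{t\le\tau}(p_t-\theta_t)\xi_t$. Since $\max\{X_1,\bar X\}=\frac12(X_1+\bar X+|D|)$, at the end we have
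$$\mathrm{MS}-\mathrm{OPT}_S\ge Y-\frac1{4R}\sum_jD_jZ_j+\frac{|D|}2 .$$
Now use $2\sum_jD_jZ_j=D^2-\sum_jZ_j^2$ and $|D|\le3R$:
$$\mathrm{MS}-\mathrm{OPT}_S\ge Y+\frac1{8R}\sum_jZ_j^2+\frac{|D|}8. \tag{7.1}$$

**Step 4 (the drift of $Y$).** Fix a round and condition on the past. Write $f=Z/\kappa$ and $m=\mathbb E[\zeta]\ge\varepsilon$. The choice of $\pi$ gives $\mathbb E[\xi]=-fm$ and $\pi=(1-\theta')m$. Therefore
$$\mathbb E[\delta Z]=(p-\theta')m,\qquad\mathbb E[\delta Y+f\,\delta Z]=-f^2m .$$
Since $p^2\ge\frac25p-\frac1{25}\ge\frac25(p-\theta')+\frac1{25}$,
$$\mathbb E[(\delta Z)^2]\ge\pi p^2\ge\frac{mp^2}5\ge\frac2{25}\mathbb E[\delta Z]+\frac m{125}.$$
So the expected increment of $Y+(Z^2-\frac2{25}Z)/(2\kappa)$ is at least
$$m\Big(\frac1{250\kappa}-\frac{r^2}{\kappa^2}\Big)\ge\frac{\varepsilon}{500\kappa}.$$
At the end of any piece, $(Z^2-\frac2{25}Z)/(2\kappa)\le1/100$. Summing over rounds and pieces,
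$$\mathbb E[Y]\ge\frac{\varepsilon\,\mathbb E[\tau]}{500\kappa}-\frac S{100}. \tag{7.2}$$

**Step 5 (conclusion).** By (7.1) and (7.2),
$$\mathbb E[\mathrm{MS}-\mathrm{OPT}_S]\ge\mathbb E\Big[\frac{\varepsilon\tau}{500^2r^2}+\frac1{8R}\sum_jZ_j^2+\frac{|D|}8\Big]-\frac S{100}.$$
On every path, $\tau=T$, or $\sum_jZ_j^2\ge Sr^2=R^2$, or $|D|>R$. Since $\varepsilon T/r^2\ge n/r^2=R$, the expression in brackets is always at least $R/500^2$. So some load sequence has regret at least $(Sn)^{1/3}/500^2-S/100$.

The worst-case regret is at least the average of this bound and the bound $S/8$ from Step 1. This proves the theorem. ∎

## 8 Conclusions and open questions

We have determined the optimal makespan regret, up to logarithmic factors, jointly in the horizon, the number of machines and the number of intervals. The regression oracle tracks the changes in the loads. The dual algorithm keeps the machines balanced, and the surplus pays for most of its regret.

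Several questions remain. Our bounds differ by a factor of up to $\log^2(KT)$. Our bandit guarantee is in expectation and assumes that the loads are fixed in advance. We have not treated other norms, or benchmarks that drift gradually. Finally, our surplus comes from the quadratic formula (2.1). It would be interesting to know which constrained bandit problems have a similar surplus, and whether it gives pacing regret below $\sqrt{ST}$ for them.
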